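# How Many Classifiers Does a Probabilistic Classifier Tree Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier tree (PCT) for $m$ binary labels has $2^m-1$ internal nodes, so in practice the nodes share their classifiers. We determine the cost of sharing in terms of subset 0/1 regret. We consider logistic PCTs whose node scores are fixed linear combinations of $D$ unrestricted functions of the instance, which minimize the expected log-loss and predict the mode of the estimated distribution. For large $m$ and $m^2\le D\le 2^{\sqrt m}$, we prove matching upper and lower bounds of order $m^2/D$ on the worst-case regret. The upper bound is attained in expectation by random hashing, for every distribution. The lower bound covers every deterministic or random scheme of linear sharing that retains two features of the ordinary classifier chain. We also show that chains with label interactions of order $k$ have worst-case regret $\exp(-(1/2+o(1))k^2/m)$ for $\sqrt m\ll k\ll m$.

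## 1 Introduction

In multi-label classification with $m$ labels, a classifier chooses among $2^m$ label vectors. Probabilistic classifier trees make this choice by estimating the conditional probability of each label given its predecessors and searching the resulting binary tree for the most probable leaf.

Dembczyński, Kotłowski, Waegeman, Busa-Fekete and Hüllermeier [7] proved that the 0/1 regret of this method is at most $\sqrt{2\,\mathrm{reg}_{\log}}+\epsilon$. Here $\mathrm{reg}_{\log}$ is the log-loss regret, and $\epsilon$ is the error of a search that evaluates $O(m/\epsilon)$ nodes. Hence a PCT with a consistent classifier in every node and exact search is consistent.

Such a tree is too large to store. The same paper therefore uses one classifier per level, as in probabilistic classifier chains [6], together with feature hashing [18]. Once classifiers are shared, $\mathrm{reg}_{\log}$ contains an approximation error that no amount of data removes. Some loss of accuracy is unavoidable, since a convex surrogate that is exactly consistent for $2^m$ classes needs $2^m-1$ outputs [14]. This leaves open how many shared classifiers are needed to guarantee regret $\delta$.

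We answer this question for logistic PCTs in which the score of each node is a fixed linear combination of $D$ real-valued functions of the instance. As usual in the analysis of consistency, these functions are unrestricted.

Our first result is a regret bound in which log-loss is compared with the best shared model rather than with the true distribution. For a randomly hashed tree and $m^2\le D\le2^{\sqrt m}$, the expected price of this change is $O(m^2/D)$.

Our main result is a matching lower bound. For large $m$ and the same range of $D$, we construct one distribution on which the mode of the log-loss minimizer has regret $\Omega(m^2/D)$, however the classifiers are shared within or across levels. We assume only that the model contains two particular features, both present in the ordinary chain. In this setting, regret $\delta$ thus requires $\Theta(m^2/\delta)$ classifiers. Finally, we find the sharp exponent of the regret of chains with label interactions, which turn out to be far less economical than hashing.

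Section 2 fixes the notation and Section 3 defines the model. Sections 4 and 5 contain the upper and the lower bound. Section 6 treats label interactions and related work, and Section 7 concludes.

## 2 Problem statement

Let $(\boldsymbol x,\boldsymbol y)$ be drawn from a distribution $P$ on $\mathcal X\times\{0,1\}^m$. The regret of a classifier $h$ under the subset 0/1 loss $[\![\boldsymbol y\ne h(\boldsymbol x)]\!]$ is

$$\mathrm{reg}_{0/1}(h)=\mathbb E_{\boldsymbol x}\Big[\max_{\boldsymbol y}P(\boldsymbol y|\boldsymbol x)-P(h(\boldsymbol x)|\boldsymbol x)\Big].$$

The nodes of the label tree are the prefixes $\boldsymbol y^i=(y_1,\dots,y_i)$, with root $\boldsymbol y^0$. *Level $i$* consists of the nodes in $\{0,1\}^{i-1}$, at which $y_i$ is predicted. The set of all non-leaf nodes is $\mathcal N$. The probability of a node is the total probability of the leaves below it.

We write $\sigma(t)=1/(1+e^{-t})$ and $t^\pm=\max\{\pm t,0\}$. Log-loss is measured with the natural logarithm.

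## 3 Probabilistic classifier trees with shared classifiers

A score function $f:\mathcal N\to\mathbb R$ defines a distribution $Q_f$ on the leaves through

$$Q_f(y_i=1|\boldsymbol y^{i-1})=\sigma(f(\boldsymbol y^{i-1})).$$

An *encoding* is a linear space $V$ of score functions. If $\phi_1,\dots,\phi_D$ is a basis of $V$, the score of node $\boldsymbol v$ on instance $\boldsymbol x$ is $\sum_j w_j(\boldsymbol x)\phi_j(\boldsymbol v)$. The arbitrary measurable functions $w_1,\dots,w_D$ are the shared classifiers.

The unshared tree has $V=\mathbb R^{\mathcal N}$. The *chain encoding* consists of the functions that are affine in the preceding labels on each level, and has dimension $m(m+1)/2$.

We call $V$ *anchored* if it contains the indicator of the root and the indicator of the set of nodes that begin with $y_1=1$. The chain encoding is anchored, as is every extension of it.

### 3.1 Training

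To allow infinite weights, let $\mathcal Q_V$ be the closure of $\{\sigma\circ f:f\in V\}$ in $[0,1]^{\mathcal N}$. We use the letter $Q$ both for an element of $\mathcal Q_V$ and for the distribution it defines. By continuity, $\mathcal Q_V$ is closed under multiplying the odds at each node $\boldsymbol v$ by $e^{g(\boldsymbol v)}$, for any $g\in V$.

For fixed $\boldsymbol x$, the log-loss risk $\mathbb E_{\boldsymbol y\sim P(\cdot|\boldsymbol x)}[-\ln Q(\boldsymbol y)]$ is a continuous map from the compact set $\mathcal Q_V$ to $[0,\infty]$. It therefore has a minimum, which is finite. A *PCT with encoding $V$* assigns some $Q(\cdot|\boldsymbol x)\in\mathcal Q_V$ to each $\boldsymbol x$. Let $\rho(\boldsymbol x)$ be the excess of its risk over this minimum, and put

$$\mathrm{reg}_V(Q)=\mathbb E_{\boldsymbol x}[\rho(\boldsymbol x)].$$

This is the part of the log-loss regret that training can remove, so $\mathrm{reg}_V(Q)\le\mathrm{reg}_{\log}(Q)$. We call $Q$ a *fit* if $\mathrm{reg}_V(Q)=0$.

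### 3.2 Inference

The *search error* of $h$ is

$$\mathrm{err}_Q(h)=\mathbb E_{\boldsymbol x}\Big[\max_{\boldsymbol y}Q(\boldsymbol y|\boldsymbol x)-Q(h(\boldsymbol x)|\boldsymbol x)\Big].$$

It is zero for exact search and at most $\epsilon$ for the algorithm of [7, Theorem 1]. Adding and subtracting the estimated probabilities of the true mode and of $h(\boldsymbol x)$ gives

$$\mathrm{reg}_{0/1}(h)\le \mathrm{err}_Q(h)+\mathbb E_{\boldsymbol x}\Big[\max_{\boldsymbol y}(P-Q)(\boldsymbol y|\boldsymbol x)+\max_{\boldsymbol y}(Q-P)(\boldsymbol y|\boldsymbol x)\Big].\tag{1}$$

## 4 Regret bounds for shared classifiers

By (1), it suffices to estimate each individual probability well. We first show that log-loss training does so whenever the encoding can approximately isolate the nodes of a path. We fix $\boldsymbol x$ and drop it from the notation.

**Lemma 1.** *Let $Q\in\mathcal Q_V$ have excess risk $\rho$, and fix a node $\boldsymbol y^j$ with $1\le j\le m$. For $i\le j$, let $g_i\in V$ vanish outside level $i$ and satisfy $g_i(\boldsymbol y^{i-1})=1$. For $\boldsymbol Y\sim P$, put*

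$$M_i=[\![Y_i\ne y_i]\!],\qquad Z_i=g_i(\boldsymbol Y^{i-1})\,[\![\boldsymbol Y^{i-1}\ne\boldsymbol y^{i-1}]\!].$$

*(a) If all $g_i\ge0$, then $P(\boldsymbol y^j)-Q(\boldsymbol y^j)\le\sqrt{2\rho}+\mathbb E\sum_{i\le j}M_iZ_i$.*

*(b) If all $g_i\le1$, then $Q(\boldsymbol y^j)-P(\boldsymbol y^j)\le\sqrt{2\rho}+\mathbb E\sum_{i\le j}(Z_i^++M_iZ_i^-)$.*

*Proof.* We may assume $\rho<\infty$. Let $q_i=Q(y_i|\boldsymbol y^{i-1})$ and $\omega_i=q_{i+1}\cdots q_j$, so that $\omega_j=1$ and $\omega_0=Q(\boldsymbol y^j)$. Define

$$A=\sum_{i\le j}\omega_iP(\boldsymbol y^{i-1})(1-q_i),\qquad A'=\sum_{i\le j}\omega_i\big(P(\boldsymbol y^{i-1})-P(\boldsymbol y^i)\big).$$

Since $\omega_iq_i=\omega_{i-1}$, telescoping gives $A,A'\in[0,1]$ and $A-A'=P(\boldsymbol y^j)-Q(\boldsymbol y^j)$.

For real $t$, multiply the odds of the value $1-y_i$ on each level $i\le j$ by $e^{t\omega_ig_i}$. The result lies in $\mathcal Q_V$, so the risk decreases by at most $\rho$. Write $\mu_i=Q(1-y_i|\boldsymbol Y^{i-1})$, and evaluate $g_i$ at $\boldsymbol Y^{i-1}$. Then

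$$\begin{aligned}\rho&\ge\mathbb E\sum_{i\le j}\Big[t\omega_ig_iM_i-\ln\big(1+\mu_i(e^{t\omega_ig_i}-1)\big)\Big]\\&\ge\mathbb E\sum_{i\le j}\Big[t\omega_ig_iM_i-\mu_i(e^{t\omega_ig_i}-1)\Big].\end{aligned}\tag{2}$$

Call the $i$th term *on the path* if $\boldsymbol Y^{i-1}=\boldsymbol y^{i-1}$. The expected sums of $\omega_i\mu_i$ and of $\omega_iM_i$ over the terms on the path are $A$ and $A'$, respectively.

For (a), take $t=-s$ with $s\ge0$, and let $\eta=\mathbb E\sum_iM_iZ_i$. A term off the path is at least $-sM_iZ_i$. On the path, use $1-e^{-s\omega_i}\ge\omega_i(s-s^2/2)$. Thus

$$\rho\ge s(A-A'-\eta)-s^2/2,$$

and maximizing over $s$ proves (a).

For (b), take $t\ge0$, and let $\eta_+=\mathbb E\sum_iZ_i^+$ and $\eta_-=\mathbb E\sum_iM_iZ_i^-$. Since $e^{tu}-1\le u^+(e^t-1)$ for $u\le1$, inequality (2) yields

$$\rho\ge t(A'-\eta_-)-(A+\eta_+)(e^t-1)=td-(A+\eta_+)(e^t-1-t),$$

where $d=A'-A-\eta_+-\eta_-$. If $d\le0$, there is nothing to prove. Otherwise $0\le A+\eta_+\le1-d$. Taking $t=d$ and using $(1-d)(e^d-1-d)\le d^2/2$ gives $\rho\ge d^2/2$. □

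We now define the *hashed encoding* with integer parameter $B\ge2$. Let $r=\lceil\log_2B\rceil$. Each level has one large table with $B$ cells and $r$ small tables with $\lceil B/r\rceil$ cells each. Every table assigns each node of its level to a uniformly random cell, with all choices independent.

Let $V$ be spanned by the indicators of the cells and the two anchors. Then $\dim V\le3mB$, and the score of a node involves at most $r+2$ classifiers. The use of several tables to avoid heavy collisions is taken from the Count-Min sketch [5].

**Theorem 1.** *Let $P$ be any distribution, and draw the hashed encoding $V$ independently of it. Let $Q$ be a PCT with encoding $V$ and $h$ a classifier, both possibly depending on $V$. Then, with expectations taken over $V$,*

$$\mathbb E\,\mathrm{reg}_{0/1}(h)\le\sqrt{8\,\mathbb E\,\mathrm{reg}_V(Q)}+\mathbb E\,\mathrm{err}_Q(h)+\frac{7(m+r^2)}{B}.$$

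*Proof.* Fix $\boldsymbol x$. For $\boldsymbol v\in\mathcal N$, let $c_s(\boldsymbol v)$ be the total $P$-probability of the other nodes in its cell of table $s$, where $s=0$ denotes the large table. Put $c(\boldsymbol v)=\min_sc_s(\boldsymbol v)$.

Call a node *heavy* if its probability is at least $1/B$. There are at most $mB$ heavy nodes in $\mathcal N$. They form a subtree with at most $B$ maximal paths from the root. Let $\Gamma$ be the largest sum of $c(\boldsymbol v)$ along such a path.

Given a leaf $\boldsymbol y$, let $j$ be the first index for which $\boldsymbol y^j$ is not heavy, or $j=m$ if there is none. Let $g_i$ be the indicator of the cell that attains $c(\boldsymbol y^{i-1})$. Both parts of Lemma 1 apply and give

$$|P(\boldsymbol y^j)-Q(\boldsymbol y^j)|\le\sqrt{2\rho}+\Gamma.$$

If $j<m$, then both $P(\boldsymbol y)$ and $Q(\boldsymbol y)$ lie between $0$ and $1/B+\sqrt{2\rho}+\Gamma$. In either case,

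$$|P(\boldsymbol y)-Q(\boldsymbol y)|\le\sqrt{2\rho}+1/B+\min\{\Gamma,1\}.\tag{3}$$

It remains to bound the last term. Put $\theta=4r/B$. For $s\ge1$ we have $\mathbb E\,c_s(\boldsymbol v)\le r/B$. By Markov's inequality and the independence of the tables, $\Pr[c(\boldsymbol v)>\theta]\le4^{-r}\le B^{-2}$. Hence, outside an event of probability $m/B$, every heavy node in $\mathcal N$ satisfies

$$c(\boldsymbol v)\le X(\boldsymbol v):=\min\{c_0(\boldsymbol v),\theta\}.$$

The variables $X(\boldsymbol v)$ along a path are independent, and

$$\mathbb E\,e^{X(\boldsymbol v)/\theta}\le1+2\,\mathbb E X(\boldsymbol v)/\theta\le e^{2/(B\theta)}.$$

By Jensen's inequality, the expected maximum of their sums over at most $B$ paths is at most $\theta\ln(Be^{2m/(B\theta)})=\theta\ln B+2m/B$. Therefore $\mathbb E\min\{\Gamma,1\}\le3(m+r^2)/B$. Substitute (3) into (1), take expectations, and apply Jensen's inequality to $\sqrt\rho$. □

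Within a table, the proof uses only the collision probability of two nodes. Independent universal hash functions therefore suffice, and the assignments need not be stored.

## 5 A matching lower bound

The factor $m$ in Theorem 1 arises because small errors accumulate over the levels. One might hope to avoid it with dense features, or by tying the levels together so that their errors cancel. The next theorem rules this out.

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and $m^2\le D\le2^{\sqrt m}$, there is a finitely supported distribution $P$ such that, for every anchored encoding $V$ of dimension at most $D$, every fit $Q$, and every classifier $h$,*

$$\mathrm{reg}_{0/1}(h)+\mathrm{err}_Q(h)\ge c\,\frac{m^2}{D}.$$

The hard conditional distributions consist of uniform noise, one planted label vector, and a competitor. We first show that fitting a typical planted vector has a cost on the noise. We then show that, because of this cost, the estimated probability of the planted vector cannot be proportional to its true probability.

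### 5.1 The cost of fitting one label vector

Consider a tree of height $n$ and a space $W$ of score functions on it, with $\dim W\le D$. Let

$$\Phi(t)=\ln\cosh(t/2),\qquad\ell(t)=\ln(1+e^{-t})=\ln2-t/2+\Phi(t).$$

The function $\Phi$ is even and convex, $\Phi(0)=0$, and $\Phi''(t)=\sigma(t)\sigma(-t)$ decreases in $|t|$. Together with $\Phi(1)>1/9$, this implies

$$\Phi(t)\le t\Phi'(t),\qquad t^2\Phi''(t)\le t\Phi'(t),\qquad\Phi(t)\ge\tfrac19\min\{t^2,|t|\}.\tag{4}$$

Moreover, $\cosh(u+v)\cosh(u-v)\le\cosh^2u\,\cosh^2v$ gives

$$\tfrac12\big(\Phi(u+v)+\Phi(u-v)\big)\le\Phi(u)+\Phi(v).\tag{5}$$

For a leaf $\boldsymbol a$, define the margins $t_i=(2a_i-1)f(\boldsymbol a^{i-1})$, and let

$$L_{\boldsymbol a}(f)=-\ln Q_f(\boldsymbol a)=\sum_{i=1}^n\ell(t_i),\qquad G(f)=\mathbb E_{\boldsymbol z}\sum_{i=1}^n\Phi(f(\boldsymbol z^{i-1})),$$

where $\boldsymbol z$ is a uniformly random leaf. The log-loss risk of $Q_f$ on uniform noise is $n\ln2+G(f)$. The function $G$ is even and strictly convex, vanishes at zero, and grows at least linearly at infinity.

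**Lemma 2.** *For a uniformly random leaf $\boldsymbol a$ and every $\beta>0$,*

$$\mathbb E_{\boldsymbol a}\sup_{f\in W}\Big[\ln\big(2^nQ_f(\boldsymbol a)\big)-\beta G(f)\Big]\le D/\beta.$$

The proof compares a Bayesian mixture with a distribution centered at $f$, a device familiar from online logistic regression [11]. Here the prior is defined by $G$ itself. The first step is a standard fact about log-concave densities (see [2]).

*Proof.* The case $W=\{0\}$ is trivial. Otherwise, let $\xi\in W$ have density proportional to $e^{-\beta G}$. For $0<s<1$, convexity gives $G(s\xi)\le sG(\xi)$. By Jensen's inequality and a change of variables,

$$e^{(1-s)\beta\,\mathbb EG(\xi)}\le\frac{\int_W e^{-s\beta G}}{\int_W e^{-\beta G}}\le s^{-D}.$$

Taking logarithms and letting $s\to1$ yields $\mathbb EG(\xi)\le D/\beta$.

Put $K(\boldsymbol a)=\mathbb E_\xi[2^nQ_\xi(\boldsymbol a)]$, so that $\mathbb E_{\boldsymbol a}K(\boldsymbol a)=1$. For any $f\in W$, translating the variable of integration gives

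$$K(\boldsymbol a)=\mathbb E_\xi\Big[2^nQ_{f+\xi}(\boldsymbol a)\,e^{-\beta(G(f+\xi)-G(\xi))}\Big].$$

Since $\xi$ and $-\xi$ have the same distribution, (5) implies

$$\mathbb E_\xi[G(f+\xi)-G(\xi)]\le G(f),\qquad\mathbb E_\xi L_{\boldsymbol a}(f+\xi)\le L_{\boldsymbol a}(f)+\mathbb E_\xi\sum_i\Phi(\xi(\boldsymbol a^{i-1})).$$

Applying Jensen's inequality to $\ln K(\boldsymbol a)$, we obtain

$$\ln\big(2^nQ_f(\boldsymbol a)\big)-\beta G(f)\le\ln K(\boldsymbol a)+\mathbb E_\xi\sum_i\Phi(\xi(\boldsymbol a^{i-1})).$$

The right-hand side does not depend on $f$, and its mean over $\boldsymbol a$ is at most $\ln1+\mathbb EG(\xi)\le D/\beta$. □

The supremum in Lemma 2 is nonnegative, as $f=0$ shows. Take $\beta=16D/n$. By Markov's inequality, the supremum is at most $n/8$ for at least half of the leaves. We call these leaves *typical*. For typical $\boldsymbol a$ and all $g\in W$,

$$L_{\boldsymbol a}(g)\le(\ln2-\tfrac14)\,n\quad\Longrightarrow\quad G(g)\ge\frac{n^2}{128D}.\tag{6}$$

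### 5.2 The estimated probability of a planted vector

For $\alpha>0$, let $f_\alpha$ be the unique minimizer of $\alpha L_{\boldsymbol a}+G$ over $W$. It is the fit to the mixture of $\boldsymbol a$ and uniform noise in the proportion $\alpha:1$. For $2^{-n}\ll\alpha\ll1$, the true probability of $\boldsymbol a$ is about $\alpha$.

**Lemma 3.** *Let $n$ be sufficiently large, $n^2\le D\le2^{\sqrt{n+1}}$, and $\tau=2^{-17}n^2/D$. Then every typical leaf $\boldsymbol a$ satisfies*

$$Q_{f_\tau}(\boldsymbol a)<\tau/2\qquad\text{or}\qquad Q_{f_{2\tau}}(\boldsymbol a)>5\tau.$$

*Proof.* Write $f=f_\tau$ and $L=L_{\boldsymbol a}$, and let $t_i$ be the margins of $f$. Suppose that the first alternative fails. For large $n$, this means

$$L(f)\le\ln(2/\tau)\le\sqrt n.$$

Let $S=\sum_it_i\sigma(-t_i)$. The derivative of $\tau L(sf)+G(sf)$ vanishes at $s=1$. With (4), this gives

$$\tau S=\mathbb E_{\boldsymbol z}\sum_if(\boldsymbol z^{i-1})\,\Phi'(f(\boldsymbol z^{i-1}))\ge G(f).\tag{7}$$

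*Step 1: $S$ is large.* Let $T=(\ln n)/8\ge1$. Each margin below $2T$ contributes at least $n^{-1/4}/2$ to $L(f)$, so there are at most $2n^{3/4}$ such margins. For each of them, $\ell(t_i/T)\le\ln2+\ell(t_i)$. Since $\ell(2)<0.13$, for large $n$ we get

$$L(f/T)\le n\,\ell(2)+2n^{3/4}\ln2+\sqrt n\le(\ln2-\tfrac14)\,n.$$

By convexity and (6), $G(f)\ge T\,G(f/T)\ge128\,\tau\ln n$. Hence (7) gives

$$S\ge128\ln n.\tag{8}$$

*Step 2: negative margins contribute little.* Let $j=\max\{0,\lfloor\log_2(1/G(f))\rfloor\}$. Since $G(f)\ge\tau$, we have $j\le n$.

Uniform noise reaches $\boldsymbol a^{i-1}$ with probability $2^{1-i}$. For $i\le j$, it follows that $\Phi(t_i)\le2^{i-1}G(f)\le2^{i-1-j}$. By (4), $|t_i|\le9\cdot2^{(i-1-j)/2}$, and so $\sum_{i\le j}|t_i|\le22$.

Now use $\ell(t)\ge\ln2-t/2$, the inequality $2^{j+1}G(f)\ge1$, and (7):

$$\sum_{i>j}\ell(t_i)\le\ln\frac2\tau-j\ln2+11\le\ln\frac{4G(f)}\tau+11\le\ln S+13.$$

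As $t^-\le\ell(t)$, we obtain $\sum_it_i^-\le\ln S+35\le S$. Consequently,

$$\sum_i|t_i|\,\sigma(-t_i)\le S+2\sum_it_i^-\le3S.$$

Let $J=\sum_it_i^2\,\Phi''(t_i)$. The terms with $|t_i|\le2\ln n$ sum to at most $6S\ln n$. Each remaining term is at most $t_i^2e^{-|t_i|}\le(2\ln n)^2/n^2$. Thus, for large $n$,

$$J+S/2\le8S\ln n.\tag{9}$$

*Step 3: doubling the weight.* Let $\eta\ge0$. Since $\ell''=\Phi''$ decreases in $|t|$, Taylor's formula together with (4) and (7) gives

$$L((1+\eta)f)\le L(f)-\eta S+\tfrac12\eta^2J,\qquad G((1+\eta)f)\le G(f)+(\eta+\tfrac12\eta^2)\,\tau S.$$

The optimality of $f_{2\tau}$ and of $f$ gives, respectively,

$$\begin{aligned}2\tau L(f_{2\tau})+G(f_{2\tau})&\le2\tau L((1+\eta)f)+G((1+\eta)f),\\ \tau L(f_{2\tau})+G(f_{2\tau})&\ge\tau L(f)+G(f).\end{aligned}$$

Subtracting and dividing by $\tau$, we find

$$L(f_{2\tau})\le L(f)-\eta S+\eta^2(J+S/2).$$

Choose $\eta=1/(16\ln n)$. By (9) and (8), $L(f_{2\tau})\le L(f)-S/(32\ln n)\le L(f)-4$. Hence $Q_{f_{2\tau}}(\boldsymbol a)\ge e^4\tau/2>5\tau$. □

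Lemma 3 holds for every space $W$ of dimension at most $D$. The anchors are needed only to turn a wrong probability into a wrong prediction.

### 5.3 Proof of Theorem 2

Let $n=m-1$ and take $\tau$ as in Lemma 3. Then $\tau\le1/6$, and $2^{-n}\le\tau/2$ for large $m$. Let $\boldsymbol x=(\boldsymbol a,s)$ be uniform on $\{0,1\}^n\times\{1,2\}$, and set

$$(\alpha,\gamma)=\begin{cases}(\tau,\ 3\tau/4)&\text{if }s=1,\\(2\tau,\ 4\tau)&\text{if }s=2.\end{cases}$$

Give weight $2^{-n}$ to every label vector that begins with $0$, an additional weight $\alpha$ to $(0,\boldsymbol a)$, and weight $\gamma$ to $\boldsymbol b=(1,0,\dots,0)$. Dividing by $N=1+\alpha+\gamma\le2$ defines $P(\cdot|\boldsymbol x)$. This distribution depends only on $m$ and $D$.

Let $V$ be anchored, and let $W$ be its restriction to the subtree $y_1=0$. The log-loss risk is a sum of three terms, belonging to the root, the subtree $y_1=1$, and the subtree $y_1=0$. The third equals $(\alpha L_{\boldsymbol a}+G+n\ln2)/N$. It is infinite if any node probability in that subtree is $0$ or $1$.

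By adding multiples of the anchors, we can minimize the first term and send the second to zero without changing the third. Every fit therefore minimizes the three terms separately, and

$$Q(\boldsymbol b|\boldsymbol x)=\frac\gamma N,\qquad Q((0,\boldsymbol a)|\boldsymbol x)=\frac{1+\alpha}N\,Q_{f_\alpha}(\boldsymbol a).$$

Let $\boldsymbol a$ be typical for $W$. By Lemma 3, one of two cases occurs.

- If $Q_{f_\tau}(\boldsymbol a)<\tau/2$, consider $\boldsymbol x=(\boldsymbol a,1)$. Predicting $(0,\boldsymbol a)$ has conditional search error at least $(3\tau/4-7\tau/12)/N\ge\tau/12$. Any other prediction has conditional regret at least $(\tau-3\tau/4)/N\ge\tau/8$.
- If $Q_{f_{2\tau}}(\boldsymbol a)>5\tau$, consider $\boldsymbol x=(\boldsymbol a,2)$. Predicting $\boldsymbol b$ has conditional search error at least $\tau/N\ge\tau/2$. Any other prediction has conditional regret at least $(4\tau-5\tau/2)/N\ge3\tau/4$.

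On at least a quarter of the instances, the conditional regret and search error thus add up to at least $\tau/12$. Hence $\mathrm{reg}_{0/1}(h)+\mathrm{err}_Q(h)\ge\tau/48$, which proves the theorem. □

**Corollary 1.** *Let $m$ be sufficiently large and $m^2\le D\le2^{\sqrt m}$. Let $h_{V,P}$ predict a mode of a fit to $P$ with encoding $V$. For any choice of fits and modes,*

$$\inf\ \sup_P\ \mathbb E_V\,\mathrm{reg}_{0/1}(h_{V,P})=\Theta(m^2/D),$$

*where the infimum is over all distributions of anchored encodings of dimension at most $D$.*

*Proof.* The distribution in Theorem 2 does not depend on $V$, which gives the lower bound. For the upper bound, apply Theorem 1 with $B=\lfloor D/(3m)\rfloor$. Then $r^2\le m$ and $B\ge D/(6m)$, so the expected regret is at most $84m^2/D$. □

For a fixed anchored encoding, a different inference rule cannot remove the lower bound. Let $P'$ have the same marginal on $\mathcal X$ as $P$ and conditional distributions $Q(\cdot|\boldsymbol x)$. Then $Q$ is a fit to both $P$ and $P'$, and the regret of $h$ under $P'$ is $\mathrm{err}_Q(h)$. By Theorem 2, any classifier computed from $Q$ and $V$, even by a randomized rule, has expected regret at least $cm^2/(2D)$ under one of the two distributions.

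## 6 Relation to other label tree approaches

### 6.1 Classifier chains with label interactions

A natural way to enrich a chain is to add products of preceding labels. Let $V_k$ consist of the score functions that are polynomials of degree at most $k$ on each level.

By Lemma 1, the relevant question is how well such polynomials approximate the indicator of a point. This is the problem of approximate inclusion-exclusion [12,10], for which error $\delta$ requires degree $\Theta(\sqrt{m\ln(1/\delta)})$ [4]. Applying this result separately to each level would multiply the error by $m$. The proof below avoids that factor and identifies the constant in the exponent. Its lower bound uses the dual polynomial of Bogdanov, Mande, Thaler and Williamson [3]. Discrete Chebyshev polynomials have been used for a related approximation problem in [19].

**Theorem 3.** *(a) If $k\ge2\sqrt m$, then for every $P$, every PCT $Q$ with encoding $V_k$, and every $h$,*

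$$\mathrm{reg}_{0/1}(h)\le\sqrt{8\,\mathrm{reg}_{V_k}(Q)}+\mathrm{err}_Q(h)+6\exp\Big(-\frac{(k-2\sqrt m)^2}{2m}\Big).$$

*(b) If $k\le m-2$, there are two distributions on $\{0,1\}^m$ with the same log-loss risk on all of $\mathcal Q_{V_k}$ such that every label vector has regret at least*

$$\delta_{m,k}=\Pr\big[\mathrm{Bin}(m-1,\tfrac12)<(m-1-k)/2\big]$$

*under one of them.*

*Proof.* Put $n=m-1$.

(a) Let $e_0$ be the indicator of $0$ on $\{0,\dots,n\}$. Let $p_j$ be its orthogonal projection onto the polynomials of degree at most $j$, with respect to counting measure. The discrete Chebyshev polynomials $T_0,\dots,T_n$, with $\deg T_i=i$, are orthogonal for this measure and satisfy [16, Section 2.8]

$$|T_i(0)|=\frac{n!}{(n-i)!},\qquad\|T_i\|^2=\frac{(n+i+1)!}{(2i+1)\,(n-i)!}.$$

Define $\kappa_j=\prod_{i=0}^{j-1}\frac{n-i}{n+i+1}$, which is zero for $j>n$. Then $T_i(0)^2/\|T_i\|^2=\kappa_i-\kappa_{i+1}$, and summation gives

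$$p_j(0)=\|p_j\|^2=1-\kappa_{j+1},\qquad\|e_0-p_j\|^2=\kappa_{j+1}.$$

The factor with index $i\le n$ in $\kappa_j$ equals $(1-u)/(1+u)\le e^{-2u}$, where $u=(2i+1)/(2n+1)$. Hence $\kappa_j\le e^{-j^2/m}$.

Let $s=\lfloor\sqrt m\rfloor$ and $w=(p_s/p_s(0))^2$. Then $w\ge0$ and $w(0)=1$. Since $\kappa_{s+1}\le1/2$,

$$\sum_{t=1}^nw(t)=\frac1{p_s(0)}-1\le1.$$

Let $j=k-2s$ and $\beta=\exp(-(k-2\sqrt m)^2/(2m))$. We may assume $\beta\le1/6$, since the regret is at most one. We have $p_j(0)\ge1-\beta^2$ and $|p_j(t)|\le\beta$ for $1\le t\le n$. The polynomials

$$u_\pm=w\cdot\frac{p_j\pm\beta}{p_j(0)\pm\beta}$$

have degree at most $k$ and equal $1$ at $0$. On $\{1,\dots,n\}$ they satisfy $0\le u_+\le2\beta w$ and $-4\beta w\le u_-\le0$.

Fix $\boldsymbol x$ and a leaf $\boldsymbol y$. On level $i$, the Hamming distance from a node to $\boldsymbol y^{i-1}$ is an affine function of the node. Composing it with $u_+$ or $u_-$ gives a function $g_i\in V_k$ as required in Lemma 1(a) or 1(b), respectively.

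Along any $\boldsymbol Y$, this distance increases by one exactly when $M_i=1$. Each distance therefore occurs at most once among the indices with $M_i=1$. It follows that $\sum_iM_iZ_i\le2\beta$ for $u_+$, while $Z_i^+=0$ and $\sum_iM_iZ_i^-\le4\beta$ for $u_-$. Lemma 1, inequality (1) and Jensen's inequality complete the proof of (a).

(b) For $I\subseteq[n]=\{1,\dots,n\}$ and $\boldsymbol z\in\{0,1\}^n$, let $\chi_I(\boldsymbol z)=(-1)^{\sum_{i\in I}z_i}$. Let $\mathcal I$ be the family of sets with fewer than $(n-k)/2$ elements. Following [3], put

$$\psi(\boldsymbol z)=\frac{\chi_{[n]}(\boldsymbol z)}{2^n|\mathcal I|}\Big(\sum_{I\in\mathcal I}\chi_I(\boldsymbol z)\Big)^2.$$

By orthogonality of the characters, $\sum_{\boldsymbol z}|\psi(\boldsymbol z)|=1$. Also, $\psi(\boldsymbol 0)=|\mathcal I|/2^n=\delta_{m,k}$. Every character in the expansion of $\psi$ has degree greater than $k$, so $\psi$ is orthogonal to all polynomials of degree at most $k$.

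Define $P_1(\boldsymbol z,1)=\psi(\boldsymbol z)^+$ and $P_1(\boldsymbol z,0)=\psi(\boldsymbol z)^-$, and obtain $P_2$ by flipping the last label. The two distributions agree on the first $n$ labels. On the last level, their risks for $f\in V_k$ are

$$\sum_{\boldsymbol z}|\psi(\boldsymbol z)|\big(\ln2+\Phi(f(\boldsymbol z))\big)\mp\frac12\sum_{\boldsymbol z}\psi(\boldsymbol z)f(\boldsymbol z).$$

The second sum vanishes, so the risks coincide, and by continuity they coincide on $\mathcal Q_{V_k}$. Finally, $P_1$ and $P_2$ have disjoint supports, and each has a label vector of probability $\delta_{m,k}$. □

For $\sqrt m\ll k\ll m$, Stirling's formula gives $\ln\delta_{m,k}=-(1+o(1))k^2/(2m)$. In this range, the worst-case regret of a fit with exact search is therefore

$$\exp\Big(-\big(\tfrac12+o(1)\big)\frac{k^2}m\Big).$$

By the central limit theorem, any fixed worst-case regret below $1/2$ requires $k=\Omega(\sqrt m)$, and hence $\exp(\Omega(\sqrt m\ln m))$ classifiers. Hashing attains the same regret in expectation with $O(m^2)$ classifiers.

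### 6.2 Other regret bounds and compressed representations

The regret bounds for probabilistic label trees [20,8], like the bound of [7], compare each node classifier with the true conditional probability. Teisseyre [17] proves consistency of the mode for well-specified logistic chains, and describes the limit under misspecification as a Kullback-Leibler projection. Theorems 1 and 3 bound the 0/1 regret of such projections for arbitrary distributions, when the coefficients may depend freely on the instance. Measuring surrogate regret within a model class is also the idea behind $\mathcal H$-consistency bounds [1]. Our target regret is still taken relative to the Bayes classifier.

Rohatgi et al. [15] and Jiang et al. [9] exhibit autoregressive classes in which likelihood training amplifies the best-in-class squared Hellinger error by a factor of the order of the sequence length. Theorem 2 reflects a related accumulation of errors. It concerns the 0/1 regret, and holds simultaneously for all anchored encodings of a given dimension.

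The Count-Min sketch [5], applied to classification in [13], estimates all $2^m$ probabilities to accuracy $\delta$, with high probability, from $O(m/\delta)$ numbers. In the range of Corollary 1, an anchored PCT trained by log-loss needs more by a factor of order $m$. As observed in [7], the tree representation costs nothing in log-loss when every node has its own classifier. With shared classifiers, it does have a cost in model size.

## 7 Conclusion

For logistic PCTs with anchored linear sharing, log-loss minimization and exact search, the best worst-case expected regret with $D$ classifiers is $\Theta(m^2/D)$, for large $m$ and $m^2\le D\le2^{\sqrt m}$. The guarantee of [7] thus extends, up to this term and a constant factor, to trees of polynomial size, and no anchored encoding improves the order of the term.

The lower bound concerns unregularized minimizers of the expected log-loss, so other training criteria may need fewer classifiers. For random encodings, it also leaves open inference rules that deliberately depart from the mode. We do not know whether the anchors can be dropped from Theorem 2, or how large a deterministic encoding must be to guarantee regret $\delta$ for all distributions at once.

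## References

1. Awasthi, P., Mao, A., Mohri, M., Zhong, Y.: Multi-class $\mathcal H$-consistency bounds. In: NeurIPS (2022)
2. Bobkov, S., Madiman, M.: The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Transactions on Information Theory 57(8) (2011)
3. Bogdanov, A., Mande, N.S., Thaler, J., Williamson, C.: Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326 (2019)
4. Buhrman, H., Cleve, R., de Wolf, R., Zalka, C.: Bounds for small-error and zero-error quantum algorithms. In: FOCS (1999)
5. Cormode, G., Muthukrishnan, S.: An improved data stream summary: The count-min sketch and its applications. Journal of Algorithms 55(1) (2005)
6. Dembczyński, K., Cheng, W., Hüllermeier, E.: Bayes optimal multilabel classification via probabilistic classifier chains. In: ICML (2010)
7. Dembczyński, K., Kotłowski, W., Waegeman, W., Busa-Fekete, R., Hüllermeier, E.: Consistency of probabilistic classifier trees. In: ECML PKDD (2016)
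8. Jasinska-Kobus, K., Wydmuch, M., Dembczyński, K., Kuznetsov, M., Busa-Fekete, R.: Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218 (2020)
9. Jiang, T., Zhang, H., Li, Y., Cai, S.: Square-root error amplification in proper autoregressive learning. arXiv:2611.40738 (2026)
10. Kahn, J., Linial, N., Samorodnitsky, A.: Inclusion-exclusion: Exact and approximate. Combinatorica 16(4) (1996)
11. Kakade, S.M., Ng, A.Y.: Online bounds for Bayesian algorithms. In: NIPS (2004)
12. Linial, N., Nisan, N.: Approximate inclusion-exclusion. Combinatorica 10(4) (1990)
13. Medini, T., Huang, Q., Wang, Y., Mohan, V., Shrivastava, A.: Extreme classification in log memory using count-min sketch: A case study of Amazon search with 50M products. In: NeurIPS (2019)
14. Ramaswamy, H.G., Agarwal, S.: Convex calibration dimension for multiclass loss matrices. JMLR 17 (2016)
15. Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., Foster, D.J.: Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. In: COLT (2025)
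16. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society (1975)
17. Teisseyre, P.: Asymptotic consistency and order specification for logistic classifier chains in multi-label learning. arXiv:1602.07466 (2016)
18. Weinberger, K., Dasgupta, A., Langford, J., Smola, A., Attenberg, J.: Feature hashing for large scale multitask learning. In: ICML (2009)
19. Williamson, C.: Sharp indistinguishability bounds from non-uniform approximations. In: STACS (2022)
20. Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., Dembczyński, K.: A no-regret generalization of hierarchical softmax to extreme multi-label classification. In: NeurIPS (2018)
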